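# On the Sharp Constant and the Shape of the Phase Transition of Regret in Memoryless Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study adaptive linear quadratic tracking for a memoryless system with $m$ inputs and $n$ outputs. Near every uninformative system, we prove a square root regret lower bound for all policies, in which an explicit system quantity is multiplied by $c_\star=\max_{x\ge0}2(\sqrt x-\sqrt{x-\log(1+x)})\approx0.930$. This constant cannot be improved. For Gaussian noise the bound is tight within a factor $2.16$ in every dimension, and it becomes exact when the effective number of outputs is large compared with $m$. We also determine the transition between square root and logarithmic regret: a single function of the singular values of the system gives finite-horizon lower and upper bounds whose leading terms agree as $m/n\to0$.**

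## I. Introduction

The regret of an adaptive linear quadratic controller may grow like $\log T$ or like $\sqrt T$, depending on how much the optimal law reveals about the system. Ziemann and Sandberg [1] isolated this phenomenon in a memoryless tracking problem. For *uninformative* systems, their main result [1, Theorem 5.2] gives regret $\Omega(\sqrt T)$ for policies that are regular, fast convergent and $(1/2)$-unbiased. Without unbiasedness it gives $\Omega(T^{1/3})$.

Here we ask how large the unavoidable regret is, and how one rate turns into the other. Both questions concern systems with a singular value of order $T^{-1/4}$. At that scale, the input spent on tracking carries as much information as the input spent on exploration, so the two cannot be accounted for separately.

*a) Contribution:* Theorem 5.1 bounds the local minimax regret of all policies from below by $(c_\star-o(1))d\sqrt{\kappa_T}$. Here $d$ is the nullity of the system and $\kappa_T$ is a weighted energy of the reference. An accompanying upper bound shows that $c_\star$ is the best possible universal constant. For isotropic references and Gaussian noise of variance $\sigma^2$, the minimax regret is thus asymptotic to $c_\star\sigma m\sqrt{nT}$ as $T\to\infty$ and then $m/n\to0$. Theorem 5.4 gives the whole transition curve. Proposition 5.3 also removes unbiasedness and fast convergence from the pointwise statement in [1].

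*b) Related Work:* Logarithmic regret in stochastic regression goes back to Lai [2]. Square root lower bounds for the regulator with state appear in [3] and [4], the latter by way of a small unknown input gain. In [5], [6], van Trees' inequality [7] yields local minimax bounds for all policies at uninformative regulators, and Liu [8] characterizes the boundary between the two local rates. These results give the order of square root regret but not its sharp constant.

Two recent works are closest to this one. Gradina [9] finds the sharp constant in a scalar model where only injected probes carry information. Exploring and then committing is optimal there, and the analogous value for our problem is $2d\sqrt{\kappa_T}$. We show that this can be more than twice the truth when all inputs are informative. Jia [10] allows all inputs to be informative, in a single-output diffusion model. That work finds the exact threshold below which learning does not pay and the order of the gain just above it, but does not compute the value beyond the threshold. Its scalar threshold reappears in Lemma 3.2(iii). For many outputs, we compute the value on both sides of it.

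Bounding the gain of a policy through the second moment of a posterior mean is an idea used for linear bandits in [11]. Matching a nearly Gaussian prior with linear shrinkage in high dimension is due to Pinsker [12].

*c) Notation:* We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for the operator norm and $\dagger$ for the pseudoinverse. The Gram matrix of $X$ is $X^\top X$. The letter $Z$ denotes a matrix of independent standard Gaussians, and $C_0$ a universal constant that may change between occurrences.

## II. Problem Formulation

The problem, as in [1], is
$$\min_{(u_t)}\ \sum_{t=1}^T\mathbf E\|r_t-y_t\|^2+\lambda\mathbf E\|u_t\|^2\quad\text{s.t.}\quad y_t=Bu_t+w_t,\tag{1}$$
with unknown $B\in\mathbb R^{n\times m}$, a known deterministic reference $(r_t)$ and $\lambda\ge0$. The noise is i.i.d. with mean zero, finite variance and a positive $C^1$ density $q$. We assume that its score $\psi=-\nabla\log q$ has finite second moment $J=\mathbf E\psi(w_t)\psi(w_t)^\top$. Then $\mathbf E\psi(w_t)=0$ and $J\succ0$.

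Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and an independent random seed. A policy $\pi$ chooses $\mathcal F_{t-1}$-measurable inputs $u_t$ and may depend on $T$. The optimal law is $u_t=K(B)r_t$, where $K(B)=(B^\top B+\lambda I)^\dagger B^\top$. For $\lambda>0$,
$$K(B)=B^\top M(B),\qquad M(B)=(BB^\top+\lambda I)^{-1}.$$

**Definition 2.1:** The regret $R_T(\pi;B)$ is the cost (1) of $\pi$ minus that of the optimal law. The lower local minimax constant at $B_0$ is
$$\underline{\mathcal R}(B_0)=\lim_{\varepsilon\downarrow0}\liminf_{T\to\infty}\ \inf_\pi\sup_{\|B-B_0\|\le\varepsilon}\frac{R_T(\pi;B)}{\sqrt T}.$$
The upper constant $\overline{\mathcal R}(B_0)$ is defined with $\limsup$ instead.

For a nominal system $B_0$ and $\lambda>0$, put
$$d=\dim\ker B_0,\qquad M_0=M(B_0),\qquad\kappa_T=\lambda^2\sum_{t=1}^Tr_t^\top M_0J^{-1}M_0r_t.$$
Uninformativeness in [1] requires the optimal law to have singular Fisher information. Under the persistence of excitation assumed there, this forces $d\ge1$. The assumed uniqueness of the optimal law then forces $\lambda>0$, and $\kappa_T=\Omega(T)$. The conditions $\lambda>0$, $d\ge1$ and $\kappa_T\to\infty$ therefore cover every uninformative system.

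Our asymptotic upper bounds use one more assumption.

**Assumption 2.2:** The noise is Gaussian, the reference is bounded, and $T^{-1}\sum_{t\le T}r_tr_t^\top\to\Sigma\succ0$.

## III. Regret Decomposition

**Lemma 3.1:** For any policy, with $K=K(B)$,
$$R_T(\pi;B)=\sum_{t=1}^T\mathbf E\,(u_t-Kr_t)^\top(B^\top B+\lambda I)(u_t-Kr_t).\tag{2}$$

*Proof:* The noise $w_t$ is centered and independent of $u_t$. Complete the square using $(B^\top B+\lambda I)K=B^\top$. ∎

Each input direction will contribute to (2) through the same function. Let $g(x)=x-\log(1+x)$, so that $g'(x)=x/(1+x)$. Set $\varphi(0)=0$ and, for $z>0$,
$$\varphi(z)=\min_{x\ge0}\Big\{z+\frac xz-2\sqrt{g(x)}\Big\}=\frac1z\min_{x\ge0}\Big\{\big(z-\sqrt{g(x)}\big)^2+\log(1+x)\Big\}.\tag{3}$$
The function $\chi(x)=2\sqrt x-2\sqrt{g(x)}$ is positive on $(0,\infty)$ and vanishes at both ends. Let $c_\star=\chi(x_\star)$ be its maximum, and put $z_\star=\sqrt{x_\star}$. Numerically, $x_\star\approx2.163$ and $c_\star\approx0.930$.

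**Lemma 3.2:**

(i) Every minimizer in (3) has $g(x)\le z^2$, and $z\varphi(z)$ is nondecreasing.

(ii) $\max_z\varphi(z)=\varphi(z_\star)=c_\star$.

(iii) $\varphi(z)=z$ for $z\le1/\sqrt2$, and $z\varphi(z)=2\log z+O(1)$ as $z\to\infty$.

(iv) The map $s\mapsto\varphi(s^2)$ is Lipschitz on $[0,\infty)$.

*Proof:* (i) If $g(x)>z^2$, lowering $x$ lowers both terms in the second form of (3). The square may therefore be replaced by $(z-\sqrt{g(x)})_+^2$, which is nondecreasing in $z$.

(ii) The choice $x=z^2$ gives $\varphi(z)\le\chi(z^2)\le c_\star$. Since $g(x)\le x^2/2$, we have $2gg''\le(g')^2$, so $\sqrt g$ is concave. The first objective in (3) is thus convex in $x$. For $z=z_\star$, its derivative at $x_\star$ is $\chi'(x_\star)=0$. Hence $\varphi(z_\star)=\chi(x_\star)$.

(iii) The first claim follows from $g(x)\le x^2/2$. For the second, choosing $g(x)=z^2$ gives the upper bound. For the lower bound, either $\sqrt{g(x)}\le z/2$ and the square is at least $z^2/4$, or $x\ge g(x)\ge z^2/4$.

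(iv) Write $\varphi(s^2)=\min_x\{(s-\sqrt x/s)^2+\chi(x)\}$. By (i) this is locally Lipschitz for $s>0$. At a minimizer, $|s-\sqrt x/s|\le\sqrt{c_\star}$. The derivative $2(s-\sqrt x/s)(1+\sqrt x/s^2)$ is therefore bounded for $s\ge2^{-1/4}$. For smaller $s$, use (iii). ∎

The next lemma treats the energy of an input as both its cost and its source of information.

**Lemma 3.3:** Let $\ell_t,v_t$ be square integrable scalars, with $v_t$ being $\mathcal F_{t-1}$-measurable. For $\alpha>0$ and $\delta\ge0$, put $S=\sum_{t\le T}\mathbf E\ell_t^2$ and $x_t=\delta+\alpha\sum_{j\le t}\mathbf Ev_j^2$. Suppose that for all $t\le T$,
$$\mathbf E\big(\mathbf E[\ell_t|\mathcal F_{t-1}]\big)^2\le g'(x_{t-1})\,\mathbf E\ell_t^2.$$
Then
$$\sum_{t=1}^T\mathbf E(v_t-\ell_t)^2\ge\sqrt{S/\alpha}\;\varphi\big(\sqrt{\alpha S}\big)-\delta/\alpha.$$

*Proof:* Apply Cauchy–Schwarz first to each expectation and then to the sum. By convexity of $g$,
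$$\sum_t\mathbf Ev_t\ell_t\le\Big(\frac S\alpha\sum_tg'(x_{t-1})(x_t-x_{t-1})\Big)^{1/2}\le\sqrt{Sg(x_T)/\alpha}.$$
The sum of squares is thus at least $S+(x_T-\delta)/\alpha-2\sqrt{Sg(x_T)/\alpha}$. Compare with (3) at $z=\sqrt{\alpha S}$. ∎

## IV. Information

*a) Bayesian Cramér–Rao Bounds:* Given the seed, the density of $y_1,\dots,y_t$ is $p_B=\prod_{j\le t}q(y_j-Bu_j)$, where each $u_j$ is a function of earlier outputs. Fix an input index $i$. When column $i$ of $B$ moves in the direction $X\in\mathbb R^n$, the derivative of $\log p_B$ is
$$\Psi_t(X)=\sum_{j\le t}u_{j,i}X^\top\psi(w_j).$$
If the $u_{j,i}$ are square integrable, this is a martingale and
$$\mathbf E_B\Psi_t(X)=0,\qquad\mathbf E_B\Psi_t(X)^2=X^\top JX\sum_{j\le t}\mathbf E_Bu_{j,i}^2.\tag{4}$$
We now verify the hypothesis of Lemma 3.3 for two priors.

**Lemma 4.1:** Let $B$ be random with $i$th column $b$, let $\ell=a^\top b$ for a fixed vector $a$, and suppose $e_t=\sum_{j\le t}\mathbf Eu_{j,i}^2<\infty$. Then $\hat\ell=\mathbf E[\ell|\mathcal F_t]$ satisfies $\mathbf E\hat\ell^2\le g'(x)\mathbf E\ell^2$ in each of the following cases.

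(a) The column $b=\sqrt\alpha J^{-1/2}\xi$ is independent of the other columns. The entries of $\xi$ are i.i.d. with a smooth compactly supported density of mean $0$, variance $1$ and Fisher information $1+\delta$. Here $x=\delta+\alpha e_t$.

(b) $J\preceq\sigma^{-2}I$ and $B=UB_0$, with $U$ uniform on the orthogonal group. The columns of $B_0$ are orthogonal, exactly $k<n$ of them are nonzero, and $\|b\|=s>0$. Here $x=s^2e_t/(\nu\sigma^2)$, with $\nu=(n-k)^2/n$.

Smooth truncation and rescaling of a Gaussian density make $\delta$ in (a) arbitrarily small.

*Proof:* (a) This is van Trees' argument [7]. Let $X=J^{-1}a$, and let $\Psi'$ be the derivative of the log prior of $b$ in the direction $X$. Then $\mathbf E\ell^2=\alpha\,a^\top X$ and $\mathbf E\Psi'^2=(1+\delta)a^\top X/\alpha$. Integration by parts in $b$ gives
$$\mathbf E\big[(\hat\ell-\ell)(\Psi'+\Psi_t(X))\big]=a^\top X.$$
The two scores are uncorrelated by (4), so Cauchy–Schwarz yields $\mathbf E(\hat\ell-\ell)^2\ge\mathbf E\ell^2/(1+x)$. Subtract this from $\mathbf E\ell^2$.

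(b) Given the other columns, $b$ is uniform on a sphere of radius $s$ and dimension $n-k$. The spherical gradient of $b\mapsto a^\top b$ is the projection $X$ of $a$ onto $(\operatorname{range}B)^\perp$, and its divergence is $-(n-k)\ell/s^2$. For fixed data, the divergence of $p_BX$ integrates to zero over the sphere. Hence
$$\hat\ell=\mathbf E[\Psi|\mathcal F_t],\qquad\Psi=\frac{s^2}{n-k}\Psi_t(X).$$
We have $\|X\|\le\|a\|$ and $\mathbf E\ell^2=s^2\|a\|^2/n$. By (4), it follows that $\mathbf E\ell\Psi=0$ and $\mathbf E\Psi^2\le x\,\mathbf E\ell^2$. Now $\hat\ell$ is also the conditional expectation of $(x\ell+\Psi)/(1+x)$, so
$$\mathbf E\hat\ell^2\le\frac{x^2+x}{(1+x)^2}\,\mathbf E\ell^2=g'(x)\,\mathbf E\ell^2.\qquad∎$$

*b) Self-Exciting Policies:* We construct matching policies in a simpler problem, to which (1) is reduced in Section V.

**Definition 4.2:** In the *batch problem*, $\Theta\in\mathbb R^{p\times d}$ is unknown, while $\Lambda\succeq0$ with $\tau=\operatorname{tr}\Lambda>0$ is known. A *probe* of energy $e$ costs $de$ and returns $\Theta+e^{-1/2}\Lambda^{1/2}Z$. After any probes come $N$ rounds of length $L$, and $T=NL$. In each round the controller chooses $A\in\mathbb R^{p\times d}$, pays $L\|A-\Theta\|^2$ and observes
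$$\Theta E+\Lambda^{1/2}ZE^{1/2},\qquad E=LA^\top A.$$
Each $Z$ is independent of the past. We write $\Phi(h)=\sqrt{T\tau}\,\varphi(h\sqrt{T/\tau})$.

Our strategy multiplies each column of the least squares estimate by a constant $c\le1$. For a column of squared norm $h$ observed with energy $e$, the result has mean square $c^2(h+\tau/e)$ and mean square error $(1-c)^2h+c^2\tau/e$. The next lemma chooses $c$.

**Lemma 4.3:** For $h\ge0$ and $e_0>0$ there is $c\in[0,1]$ such that the recursion $e_j=e_{j-1}+Lc^2(h+\tau/e_{j-1})$ satisfies
$$L\sum_{j=1}^N\Big[(1-c)^2h+\frac{c^2\tau}{e_{j-1}}\Big]\le\Phi(h)+\frac{L\tau}{e_0}.$$

*Proof:* Put $z=h\sqrt{T/\tau}$. If $z=0$ or if $x=0$ minimizes (3), take $c=0$, so that the left side is $Th=\Phi(h)$. Otherwise let $x>0$ be a minimizer and take $c=\sqrt{g(x)}/z$, which is at most one by Lemma 3.2(i).

Define $e(t)$ by $\tau g(he(t)/\tau)=c^2h^2t$. This is an increasing concave bijection of $[0,\infty)$, with $e'=c^2(h+\tau/e)$ and $e(T)=\tau x/h$. If $e_{j-1}=e(t)$, then $e_j=e(t)+Le'(t)\ge e(t+L)$. By induction $e_j\ge e(jL)$, and so
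$$L\sum_{j=2}^N\frac{c^2\tau}{e_{j-1}}\le\int_0^T\frac{c^2\tau}{e(t)}\,dt=e(T)-c^2hT=\frac\tau h\log(1+x).$$
The corresponding term for $j=1$ is at most $L\tau/e_0$. Finally, $T(1-c)^2h=(\tau/h)(z-\sqrt{g(x)})^2$ and $(\tau/h)z\varphi(z)=\Phi(h)$, so (3) concludes the proof. ∎

**Proposition 4.4:** Let $\eta\in(0,1]$ satisfy $\eta^2\ge4d\|\Lambda\|_\infty/\tau$, and let $h_1,\dots,h_d$ be the eigenvalues of $\Theta^\top\Theta$.

(a) If $\Theta^\top\Theta$ is known, some strategy has expected cost at most $(1+\eta)^2\sum_i\Phi(h_i)+5d\sqrt{L\tau}$.

(b) If $N\ge1/\eta$, a single strategy has, for every $\Theta$, expected cost at most $\sum_i\Phi(h_i)+C_0\eta^{1/3}d\sqrt{T\tau}$.

*Proof:* We first analyze a strategy built on a fixed guess $\hat G\succeq0$ of the Gram matrix. Let $\Theta'\in\mathbb R^{p\times d}$ have Gram matrix $\hat G$, and put $\Delta=\|\Theta-\Theta'\|$. After rotating $\mathbb R^d$, we may assume $\hat G=\operatorname{diag}(\hat h_i)$.

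Apply Lemma 4.3 to each $\hat h_i$ with $e_0=\sqrt{L\tau}$. Collect the resulting constants and sequences in $P=\operatorname{diag}(c_i)$ and $E_j=\operatorname{diag}(e_{i,j})$. Take a probe of energy $e_0$. Let $X_jE_j$ be the sum of $e_0$ times this probe and the observations of the first $j$ rounds. In round $j$, play a matrix $A_j$ nearest to $X_{j-1}P$ among those with
$$A_j^\top A_j=P(\hat G+\tau E_{j-1}^{-1})P=(E_j-E_{j-1})/L.\tag{5}$$
The energies (5) are deterministic, so exactly
$$X_{j-1}=\Theta+\Lambda^{1/2}ZE_{j-1}^{-1/2}.$$

Put $X'=X_{j-1}-\Theta+\Theta'$ and
$$\rho_j=\mathbf E\|X'P-\Theta'\|^2=\sum_i\Big[(1-c_i)^2\hat h_i+\frac{c_i^2\tau}{e_{i,j-1}}\Big].$$
Lemma A.1, applied to $X'P$, gives a matrix $Y$ with the Gram matrix (5) and $\mathbf E\|Y-X'P\|^2\le\eta^2\rho_j$. Since $A_j$ is a nearest point and $0\preceq P\preceq I$,
$$\|A_j-\Theta\|\le\|Y-X_{j-1}P\|+\|X_{j-1}P-\Theta\|\le\|Y-X'P\|+\|X'P-\Theta'\|+2\Delta.$$
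By Minkowski's inequality and Lemma 4.3, the expected cost is at most
$$d\sqrt{L\tau}+\Big[(1+\eta)\Big(\sum_i\Phi(\hat h_i)+d\sqrt{L\tau}\Big)^{1/2}+2\sqrt T\Delta\Big]^2.\tag{6}$$
Taking $\Theta'=\Theta$ proves (a).

For (b), start with a separate probe $X$ of energy $e=\eta^{1/3}\sqrt{T\tau}$. Put $a^2=\tau/e$ and $\hat G=\omega(X)^\top\omega(X)$, with $\omega$ as in Lemma A.2. Lemma A.1 gives $Y$ with Gram matrix $\Theta^\top\Theta+a^2I$ and $\mathbf E\|X-Y\|^2\le\eta^2a^2d$.

The matrices $\omega(Y)$ and $\Theta$ have the same Gram matrix, so $\Theta=O\omega(Y)$ for some orthogonal $O$. With $\Theta'=O\omega(X)$, Lemma A.2 yields
$$T\,\mathbf E\Delta^2\le4\eta Ta^2d=4\eta^{2/3}d\sqrt{T\tau}.$$
Order both sets of eigenvalues decreasingly. Lemma 3.2(iv) and Mirsky's inequality, stated in the Appendix, give
$$\mathbf E\sum_i|\Phi(\hat h_i)-\Phi(h_i)|\le C_0(T\tau)^{1/4}\sqrt{dT}\,\mathbf E\Delta\le C_0\eta^{1/3}d\sqrt{T\tau}.$$
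Apply (6) conditionally on $X$ and expand the square, using $\Phi\le c_\star\sqrt{T\tau}$ and $L\le\eta T$. Adding the cost $de$ of the first probe proves (b). ∎

## V. Fundamental Limitations

We can now state the main result.

**Theorem 5.1:** Let $\lambda>0$ and $d=\dim\ker B_0\ge1$.

(i) If $\kappa_T\to\infty$, then for every $\varepsilon>0$,
$$\inf_\pi\sup_{\|B-B_0\|\le\varepsilon}R_T(\pi;B)\ge(c_\star-o(1))\,d\sqrt{\kappa_T}.$$

(ii) Under Assumption 2.2, let $\Lambda_0=\Sigma^{1/2}M_0J^{-1}M_0\Sigma^{1/2}$. Put $\kappa=\lambda^2\operatorname{tr}\Lambda_0=\lim\kappa_T/T$, and let $n_0=\operatorname{tr}\Lambda_0/\|\Lambda_0\|_\infty$ be the effective number of outputs. Then
$$c_\star\le\frac{\underline{\mathcal R}(B_0)}{d\sqrt\kappa}\le\frac{\overline{\mathcal R}(B_0)}{d\sqrt\kappa}\le\min\Big\{2,\ c_\star+C_0\Big(\frac m{n_0}\Big)^{1/6}\Big\}.$$

*Proof:* Rotate the inputs so that the last $d$ columns of $B_0$ vanish, and put $k=m-d$. Write $B=[B_1\ \ D]$, so that $K(B)$ has row blocks $K_1=B_1^\top M(B)$ and $K_2=D^\top M(B)$.

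(i) Let $\bar\kappa=\kappa_T/\lambda^2$ and $\alpha=z_\star/\sqrt{\bar\kappa}$. Fix $B_1$ at its nominal value, and draw the columns of $D$ independently as in Lemma 4.1(a). For large $T$ this prior is supported in the $\varepsilon$-ball. We may assume that the average regret is finite, and then so are the input energies.

Let $b$ be column $i>k$ of $B$, and put $\ell_t=b^\top M_0r_t$. Then $S=\sum_t\mathbf E\ell_t^2=\alpha\bar\kappa$. Lemmas 4.1(a), 3.3 and 3.2(ii) give
$$\sum_t\mathbf E(u_{t,i}-\ell_t)^2\ge(c_\star-\delta/z_\star)\sqrt{\bar\kappa}.$$
Since $BB^\top=B_0B_0^\top+DD^\top$, we have $M(B)-M_0=O(\alpha)$. Also $\sum_t\|r_t\|^2=O(\bar\kappa)$, and so
$$\sum_t\big((K(B)r_t)_i-\ell_t\big)^2=O(\alpha^3\bar\kappa)=o(1).$$
By Minkowski's inequality, replacing $\ell_t$ with $(K(B)r_t)_i$ changes the lower bound by $o(\sqrt{\bar\kappa})$. Use $B^\top B+\lambda I\succeq\lambda I$ in (2), sum over $i>k$, and let $\delta\downarrow0$.

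(ii) The lower bound follows from (i). For the upper bound, fix a small $\varepsilon$ and let $T$ be large. All estimates below are uniform over $\|B-B_0\|\le\varepsilon$, and the constants $C$ depend on neither $\varepsilon$ nor $T$. On this ball,
$$B^\top B+\lambda I\preceq\operatorname{diag}\big(CI_k,\ (\lambda+2\varepsilon^2)I_d\big).\tag{7}$$

*Step 1: estimating $K_1$ and $M(B)$.* Apply each input basis vector once, with amplitude $(\varepsilon\sqrt T)^{1/2}$. Project the resulting estimate onto the ball to get $\tilde B=[\tilde B_1\ \ \tilde D]$. Then $\mathbf E\|\tilde B-B\|^2\le C/(\varepsilon\sqrt T)$.

Next, run the gain $\tilde K=K(\tilde B)$ for $\lceil T^{3/4}\rceil$ steps and regress $y_t$ on $r_t$. This gives an estimate $Q$ of $B_1\tilde K_1+D\tilde K_2$ with mean square error at most $CT^{-3/4}$. The regret so far is at most $C\varepsilon\sqrt T$.

The matrix $\tilde K_1$ has a bounded right inverse $\tilde K_1^\dagger$, and $\|\tilde K_2\|\le C\varepsilon$. Let $\bar B_1$ be the projection of $(Q-\tilde D\tilde K_2)\tilde K_1^\dagger$ onto the $\varepsilon$-ball around the nominal $B_1$. Then
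$$\mathbf E\|\bar B_1-B_1\|^2\le CT^{-3/4}+C\varepsilon^2\,\mathbf E\|\tilde D-D\|^2\le C\varepsilon/\sqrt T.$$
Set $\bar M=M([\bar B_1\ \ \tilde D])$ and $\bar K_1=\bar B_1^\top\bar M$. Since $\|\tilde D\tilde D^\top-DD^\top\|\le2\varepsilon\|\tilde D-D\|$,
$$\mathbf E\|\bar M-M(B)\|^2+\mathbf E\|\bar K_1-K_1\|^2\le C\varepsilon/\sqrt T.\tag{8}$$
If $k=0$, the blocks with index $1$ are simply absent.

*Step 2: simulating the batch problem.* Condition on Step 1. Let $\Pi$ be the orthogonal projector onto $\ker(\bar K_1\Sigma^{1/2})$, which has codimension $k$. Define
$$\Xi=\Sigma^{1/2}\bar MD,\quad\bar\Lambda=\Sigma^{1/2}\bar MJ^{-1}\bar M\Sigma^{1/2},\quad\Theta=\Pi\Xi,\quad\Lambda=\Pi\bar\Lambda\Pi.$$
The bound $\|\bar\Lambda-\Lambda_0\|\le C\varepsilon$ holds surely.

Applying each of the last $d$ basis vectors once, with amplitude $\sqrt e$, yields $\Xi+e^{-1/2}\bar\Lambda^{1/2}Z$. By (7), the regret of doing so is at most $(\lambda+2\varepsilon^2)de+C(\sqrt e+1)$. Multiplying the result by $\Pi$ gives a probe of $\Theta$. Take one extra observation $\hat\Xi$ of this kind, with energy $e'$, and put $A^\parallel=(I-\Pi)\hat\Xi$.

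For a fixed $N$, divide the time left after the probes into $N$ nearly equal blocks, and put $L=(1-\varepsilon)T/N$. In each block,
$$L\Sigma\preceq\sum r_tr_t^\top\preceq(1+\varepsilon)(T/N)\Sigma.$$
To play $A=\Pi A$ in a block, use the gain $\hat K$ with row blocks $\bar K_1$ and $(A^\parallel+A)^\top\Sigma^{-1/2}$. Regress $y_t$ on $r_t$ over the block. Adding independent Gaussian noise to the estimate, we obtain exactly
$$B\hat K\Sigma^{1/2}+L^{-1/2}J^{-1/2}Z.$$
Because $\bar K_1\Sigma^{1/2}A=0$ and $(A^\parallel)^\top A=0$, we have $B\hat K\Sigma^{1/2}A=DA^\top A$. Multiplying the last display by $\Pi\Sigma^{1/2}\bar M$ on the left and by $LA$ on the right therefore gives the observation of Definition 4.2, on the range of $\Pi$.

By (7), the regret of the block is at most
$$(1+\varepsilon)\frac TN\,\mathbf E\Big[C\|\bar K_1-K_1\|^2+(\lambda+2\varepsilon^2)\|A^\parallel+A-\Sigma^{1/2}M(B)D\|^2\Big].$$
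By (8), $\mathbf E\|\Sigma^{1/2}M(B)D-\Xi\|^2\le C\varepsilon^3/\sqrt T$. We replace $\Sigma^{1/2}M(B)D$ with $\Xi$ using $\|a+b\|^2\le(1+\varepsilon)\|a\|^2+(1+\varepsilon^{-1})\|b\|^2$. Since all energies used are $O(\sqrt T)$, this gives
$$R_T\le(1+C\varepsilon)\lambda\,\mathbf E\Big[\text{batch cost}+de'+\frac{Tdk\|\bar\Lambda\|_\infty}{e'}\Big]+C\varepsilon\sqrt T.\tag{9}$$
The fraction bounds the contribution of $T\|A^\parallel-(I-\Pi)\Xi\|^2$.

*Step 3: choosing the parameters.* Suppose $n_0\ge16m$. Put $\eta^2=16m/n_0$ and $N=\lceil1/\eta\rceil$. For small $\varepsilon$,
$$\tau=\operatorname{tr}\Lambda\ge\operatorname{tr}\bar\Lambda-k\|\bar\Lambda\|_\infty\ge n_0\|\bar\Lambda\|_\infty/4,$$
so $4m\|\bar\Lambda\|_\infty/\tau\le\eta^2$. Take $e'=\eta\sqrt{T\tau}$ and use the strategy of Proposition 4.4(b). By Lemma 3.2(ii), the bracket in (9) has conditional mean at most $(c_\star+C_0\eta^{1/3})d\sqrt{T\tau}$. Since $\lambda^2\tau\le\kappa+C\varepsilon$, letting $\varepsilon\downarrow0$ gives the second term of the minimum.

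For any $n_0$, we may instead take $e'=(T\operatorname{tr}\bar\Lambda)^{1/2}$ and use $A^\parallel+A=\hat\Xi$ throughout. The same accounting replaces the bracket in (9) with $de'+Td\operatorname{tr}\bar\Lambda/e'=2de'$. This gives the bound $2$, which also covers $n_0<16m$ if $C_0$ is large enough. ∎

The local result determines the global minimax regret.

**Corollary 5.2:** Let $\lambda,\beta>0$, and let Assumption 2.2 hold with $\Sigma=I$ and $J^{-1}=\sigma^2I$. As $T\to\infty$, every limit point of
$$\frac1{\sigma m\sqrt{nT}}\ \inf_\pi\sup_{\|B\|\le\beta}R_T(\pi;B)$$
lies between $c_\star$ and $\min\{2,\ c_\star+C_0(m/n)^{1/6}\}$.

*Proof:* The lower bound is Theorem 5.1 at $B_0=0$. At every $B_0$ we have $d\le m$, $\kappa\le\sigma^2n$ and $n_0\ge n-m$. If $d=0$, Step 1 followed by the gain $\bar K_1$ shows that $\overline{\mathcal R}(B_0)=0$. Thus every $B_0$ has a ball on which some policy meets the upper bound up to any prescribed tolerance.

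Cover $\{\|B\|\le\beta\}$ by finitely many of these balls with their radii halved. Apply each basis vector once with amplitude $T^{1/8}$, and project the estimate onto $\{\|B\|\le\beta\}$. Then run the policy of a halved ball containing the estimate. The full ball contains $B$ except with probability $O(e^{-cT^{1/4}})$, for some $c>0$. In the exceptional case the regret is still $O(T)$, because the gains constructed above have bounded second moments for bounded $B$. ∎

For the policies considered in [1], there is also a bound at $B_0$ itself. It needs regularity alone.

**Proposition 5.3:** Let $\lambda>0$, $d\ge1$ and $\kappa_T\to\infty$, and let $\pi$ not depend on $T$. Suppose that $\mathbf E_Bu_t$ can be differentiated under the integral sign at $B_0$, and that its derivative equals that of $K(B)r_t$ up to $o(\|r_t\|)$. Then $R_T(\pi;B_0)\ge(\sqrt2-o(1))\,d\sqrt{\kappa_T}$.

*Proof:* Use the coordinates above, fix $i>k$, and let $e_t=\sum_{j\le t}\mathbf E_{B_0}u_{j,i}^2$, which we may assume finite. Move column $i$ in the direction $X_t=J^{-1}M_0r_t$. The derivative of $(K(B)r_t)_i$ is $X_t^\top JX_t$, so
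$$\mathbf E\,u_{t,i}\Psi_{t-1}(X_t)=(1+o(1))X_t^\top JX_t.$$
Cauchy–Schwarz and (4) give $e_{t-1}(e_t-e_{t-1})\ge(1-o(1))X_t^\top JX_t$. Summing over $t$, we get $e_T^2\ge(2-o(1))\kappa_T/\lambda^2$. Since $(K(B_0)r_t)_i=0$, each $i>k$ contributes $\lambda e_T$ to (2). ∎

We turn to the transition itself. For $B$ with nonzero singular values $s_1,\dots,s_k$, define
$$F_T(B)=\sigma\sqrt{nT}\sum_{i=1}^k\varphi\Big(\frac{s_i^2}{s_i^2+\lambda}\cdot\frac{\sqrt T}{\sigma\sqrt n}\Big).$$
We measure the difficulty of $B$ by the worst regret over its output rotations $UB$, with $U$ orthogonal.

**Theorem 5.4:** Let $\lambda\ge0$, and let $B$ have rank $k<n$.

(i) If $J\preceq\sigma^{-2}I$ and $\sum_{t\le T}\|r_t\|^2=nT$, then every policy satisfies
$$\sup_UR_T(\pi;UB)\ge(1-k/n)^2F_T(B).$$

(ii) Let the noise be $N(0,\sigma^2I)$ and $4k\le n$. Let the reference have a period $L$ dividing $T$, with $\sum_{t\le L}r_tr_t^\top=LI$. Then a policy depending on $B$ only through $B^\top B$ satisfies
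$$\sup_UR_T(\pi;UB)\le\big(1+2\sqrt{k/n}\big)^2F_T(B)+k\big(L+5\sigma\sqrt{nL}\big).$$

(iii) In the setting of Corollary 5.2, let $n\ge16m$. There is $\varepsilon>0$ such that, for all large $T$, a single policy satisfies
$$R_T(\pi;B)\le F_T(B)+C_0(m/n)^{1/6}\sigma m\sqrt{nT}\quad\text{for all }\|B\|\le\varepsilon.$$

*Proof:* For (i) and (ii), rotate the inputs so that $B^\top B$ is diagonal, and let $b_i$ be the columns of $UB$. For $i\le k$ put
$$v_{t,i}=\sqrt{s_i^2+\lambda}\;u_{t,i},\qquad\theta_i=\frac{b_i}{\sqrt{s_i^2+\lambda}},\qquad h_i=\frac{s_i^2}{s_i^2+\lambda}.$$
By (2), the regret is at least $\sum_{i\le k}\sum_t\mathbf E(v_{t,i}-\theta_i^\top r_t)^2$, with equality if the remaining inputs are zero.

(i) Average over uniform $U$, assuming as we may that the average regret is finite. By Lemma 4.1(b), Lemma 3.3 applies to $\ell_t=\theta_i^\top r_t$ with $S=h_iT$, $\alpha=h_i/(\nu\sigma^2)$ and $\delta=0$. Direction $i$ therefore contributes at least
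$$\frac{\nu\sigma^2}{h_i}\,z\varphi(z),\qquad z=\frac{h_i\sqrt T}{\sigma\sqrt\nu}.$$
By Lemma 3.2(i), the bound remains valid with $n$ in place of $\nu$ in the definition of $z$. Summing over $i$ gives $(\nu/n)F_T(B)$, and $\nu/n=(1-k/n)^2$.

(ii) Set the remaining inputs to zero. Then $y_t=\Theta v_t+w_t$, where $\Theta=[\theta_1\cdots\theta_k]$ has the known Gram matrix $\operatorname{diag}(h_i)$.

In the first $k$ steps, let $v_t$ be $\sqrt{e_0}$ times the $t$th basis vector, with an independent random sign. This is a probe, and its expected regret is $ke_0+\sum_{t\le k}\|\Theta^\top r_t\|^2\le ke_0+kL$. Playing $v_t=A^\top r_t$ for $L$ consecutive steps costs $L\|A-\Theta\|^2$, and $\sum y_tv_t^\top$ is the batch observation with $\Lambda=\sigma^2I$. Apply Proposition 4.4(a) with $\eta=2\sqrt{k/n}$, stopping the last round at time $T$.

(iii) Use the policy of Theorem 5.1(ii) at $B_0=0$, and keep the term $\sum_i\Phi(h_i)$ of Proposition 4.4(b) in (9). Here $\Theta=\bar MB$, $\Lambda=\sigma^2\bar M^2$ and $\lambda\bar M=I+O(\varepsilon)$. Thus $\lambda\sum_i\Phi(h_i)$ differs from $F_T(B)$ only by factors $1+O(\varepsilon)$ in front of and inside $\varphi$. The map $t\mapsto\varphi(e^t)$ is continuous and vanishes at $\pm\infty$, so it is uniformly continuous. For small $\varepsilon$, the difference is absorbed in the error term. ∎

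**Example 5.5:** Let $m=1$, $h=s_1^2/(s_1^2+\lambda)$ and $z=h\sqrt T/(\sigma\sqrt n)$. Lemma 3.2 describes three regimes.

- For $z\le1/\sqrt2$, $F_T=hT$, which is the regret of applying no input.
- At $z=z_\star$, $F_T$ attains its maximum $c_\star\sigma\sqrt{nT}$.
- For fixed $h$ and $T\to\infty$, $F_T=(\sigma^2n/h)\log T+O(1)$.

Theorem 5.4(i) thus exhibits both rates of [1] in a single inequality, and part (ii) shows that both leading constants are sharp as $n\to\infty$.

## VI. Discussion

The constant $c_\star$ is smaller than the explore-then-commit constant $2$ because estimation error also excites the system. An input computed from a noisy estimate has more energy than one computed from the truth, and this surplus improves later estimates. Lemma 3.3 limits how much any policy can gain in this way. With many outputs, a constant shrinkage of the least squares estimate, adjusted to the Gram matrix (5), reaches that limit.

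*Directions for Future Work:* In fixed dimension we determine the local minimax constant only up to the interval in Theorem 5.1(ii). Its exact value when $m$ is comparable to $n$ is not found here, and we do not claim that the exponent $1/6$ is optimal. Our upper bounds use Gaussian noise, a known horizon and a few inputs of large amplitude, and it would be useful to remove these requirements. It would also be interesting to know whether $c_\star$ governs regulators with known dynamics and a nearly singular input matrix, as in [4], where the state plays the role of the reference.

## Appendix

Mirsky's inequality [13] states that the decreasingly ordered singular values of two matrices of equal size satisfy $\sum_i(s_i(X)-s_i(Y))^2\le\|X-Y\|^2$. We need two further perturbation bounds. Neither depends on the size of $\Theta$.

**Lemma A.1:** Let $X=\Theta+\Lambda^{1/2}Z\Gamma$, with fixed $\Theta\in\mathbb R^{p\times d}$ and $\Gamma\in\mathbb R^{d\times d}$. Let $\tau=\operatorname{tr}\Lambda$ and $4d\|\Lambda\|_\infty/\tau\le\eta^2\le1$. Then there is a random $Y\in\mathbb R^{p\times d}$ with
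$$Y^\top Y=\Theta^\top\Theta+\tau\Gamma^\top\Gamma,\qquad\mathbf E\|X-Y\|^2\le\eta^2\tau\|\Gamma\|^2.$$

*Proof:* The hypothesis implies $p\ge4d$. Let $\Pi$ be an orthogonal projector of rank $d$ with $\Pi\Theta=\Theta$, and put $V=(I-\Pi)\Lambda^{1/2}Z$. Write $V=O(V^\top V)^{1/2}$, where $O$ has orthonormal columns in $\ker\Pi$. Then $Y=\Theta+\sqrt\tau\,O\Gamma$ has the required Gram matrix, and
$$\|X-Y\|^2=\|\Pi\Lambda^{1/2}Z\Gamma\|^2+\big\|\big((V^\top V)^{1/2}-\sqrt\tau I\big)\Gamma\big\|^2.$$
The first term has mean at most $d\|\Lambda\|_\infty\|\Gamma\|^2$.

For the second, use $((V^\top V)^{1/2}-\sqrt\tau I)^2\preceq(V^\top V-\tau I)^2/\tau$. The columns of $V$ are i.i.d. Gaussian with covariance $\Lambda'=(I-\Pi)\Lambda(I-\Pi)$, and $0\le\tau-\operatorname{tr}\Lambda'\le\min\{\tau,d\|\Lambda\|_\infty\}$. Hence
$$\mathbf E(V^\top V-\tau I)^2=\big[(d+1)\operatorname{tr}(\Lambda'^2)+(\tau-\operatorname{tr}\Lambda')^2\big]I\preceq(2d+1)\tau\|\Lambda\|_\infty I.$$
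The total is at most $(3d+1)\|\Lambda\|_\infty\|\Gamma\|^2\le\eta^2\tau\|\Gamma\|^2$. ∎

**Lemma A.2:** For $a>0$, let $\omega(s)=\operatorname{sign}(s)\sqrt{(s^2-a^2)_+}$, and let $\omega(X)$ be obtained by applying $\omega$ to the singular values of $X$. For $X,Y\in\mathbb R^{p\times d}$,
$$\|\omega(X)-\omega(Y)\|^2\le\|X-Y\|^2+3a\sqrt d\,\|X-Y\|.$$

*Proof:* For $0\le t\le s$, monotonicity of $\omega$ and its concavity on $[a,\infty)$ give $\omega(s)-\omega(t)\le\omega(a+s-t)$. For arguments of opposite signs, $|\omega(s)-\omega(t)|\le|s-t|$. Thus, for all real $s,t$,
$$(\omega(s)-\omega(t))^2\le(s-t)^2+2a|s-t|.\tag{10}$$

We lift (10) to matrices by a standard argument, cf. [13]. Let $(x_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigenpairs of
$$\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},$$
and put $\mu_{ij}=(u_i^\top v_j)^2$. Since $\omega$ is odd,
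$$2\|\omega(X)-\omega(Y)\|^2=\sum_{i,j}\mu_{ij}(\omega(x_i)-\omega(y_j))^2,\qquad2\|X-Y\|^2=\sum_{i,j}\mu_{ij}(x_i-y_j)^2.$$
Each block matrix has rank at most $2d$, so the pairs with $x_i\ne y_j$ have total weight at most $4d$. By Cauchy–Schwarz, $\sum_{i,j}\mu_{ij}|x_i-y_j|\le\sqrt{8d}\,\|X-Y\|$. Summing (10) with the weights $\mu_{ij}$ completes the proof. ∎
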